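# Second-Order Convergence of Regularized Saddle-Free Newton: A Short Proof Without Stable Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the second-order convergence theorem of Simpson and Becker for the Regularized Saddle-Free Newton method (R-SFN) with arbitrarily small noise. One inequality for the difference of two trajectories replaces the Stable Manifold Theorem. No invariant manifold is constructed and no matrix function is differentiated. The objective need only be bounded below and have a Lipschitz Hessian, so two of the original hypotheses are dropped. The original wording needs qualification as to the convergence of the iterates and the admissible noise, and we give a counterexample on each point.

# 1 Introduction

The problem of interest is

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

where $f$ may be non-convex and has gradient $g$ and an $M$-Lipschitz Hessian $H$. For a fixed $\delta>0$, the R-SFN iteration of [Simpson and Becker, 2023] is

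$$x_{k+1}=x_k-\left(H_k^2+\lambda_k^2I\right)^{-1/2}(g_k+\zeta_k),\qquad \lambda_k=\sqrt{M\|g_k\|+\delta}, \tag{2}$$

where $g_k=g(x_k)$, $H_k=H(x_k)$, and $\zeta_k$ is random noise. We write $\lambda_k^2$ under the root, as their analysis does.

Their main result (their Theorem 4) says that there are tolerances $\epsilon_k$ for which eq. (2), with a random start and absolutely continuous noise of size $\|\zeta_k\|\le\epsilon_k\|g_k\|$, almost surely converges to a second-order stationary point. Two parts of this statement must be made precise.

- **Convergence.** Their argument addresses three claims: $f(x_k)$ converges, $g_k\to0$, and the iterates almost surely do not converge to a strict saddle. We prove all three. The iterates themselves can escape to infinity (Appendix A), so we also give a standard condition under which they converge.
- **Noise.** Their statement asserts that a tolerance exists, and their proof proposes a formula for it. We prove that a positive tolerance exists which works for every absolutely continuous noise, even noise that depends on the whole past. We also prove that their formula works for independent draws, with any densities, rescaled to that size. The formula fails if the law of the noise may depend arbitrarily on the iterate (Appendix B).

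Section 3 proves saddle avoidance. Section 4 proves that the gradient vanishes and ends with the main result, Theorem 3.

## 1.1 A Motivating Example

Take $f(u,v)=(u^2-v^2)/2$. Its Hessian is constant, so for this example we may set $M=0$. Without noise, eq. (2) becomes

$$(u,v)\mapsto\big((1-a)u,\ (1+a)v\big),\qquad a=(1+\delta)^{-1/2}.$$

There are two ways to see that almost no trajectory stays near the saddle. One is to find the trapped points, which lie on the axis $v=0$. For a non-linear map this axis bends, and finding it requires the Stable Manifold Theorem.

The other is to note that two points on a vertical line separate geometrically, so at most one of them is trapped. A measurable set with at most one point on each vertical line has area zero. This argument never locates the trapped set, and it extends to the non-linear, time-dependent case with one use of the triangle inequality.

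## 1.2 Related Work

Almost-sure saddle avoidance is usually derived from the Stable Manifold Theorem [Hirsch et al., 1977], [Shub, 1987], following [Lee et al., 2016]. The countable covering that handles non-isolated saddles, which we also use, is from [Panageas and Piliouras, 2017]. [Simpson and Becker, 2023] take this route and argue that the noise keeps each iterate off the stable manifolds of the noise-free map. That alone does not stop the iterates from approaching a saddle, as Appendix B shows. Their later version [Simpson and Becker, 2026] replaces the noise by a deterministic negative-curvature step and proves a complexity bound for that different algorithm.

Two recent works treat time-dependent maps. [Muşat and Boumal, 2026] construct a sequence of invariant Lipschitz graphs by the graph transform. [Qiu et al., 2026] fix the noise, carry out a Lyapunov–Perron construction, and integrate over the noise. We fix and integrate in the same way, but need neither construction.

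The idea closest to ours is the coupling argument of [Jin et al., 2017]. They bound the width of the region where gradient descent stalls by comparing two runs displaced along a negative eigenvector. Our inequality is a form of the classical cone estimate of Hadamard–Perron theory [Katok and Hasselblatt, 1995, §6.2]. We claim neither idea as new. The simplification is that this estimate, without the existence part of that theory, is enough for the whole theorem. Arbitrary noise is then handled by a short exit-time argument. Table 1 compares the approaches.

| Analysis | Why the trapped set is null | What this rests on |
|---|---|---|
| [Simpson and Becker, 2023] | It lies in a $C^1$ manifold | Stable Manifold Theorem, Inverse Function Theorem, derivative of the matrix square root |
| [Muşat and Boumal, 2026] | It lies in Lipschitz graphs | Cut-off, contractions on a function space |
| [Qiu et al., 2026] | It lies in Lipschitz graphs | Change of variables, Lyapunov–Perron construction |
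| This paper | It has at most one point on each line of a parallel family | Equation (6) |

Table 1: Saddle avoidance arguments

Our descent estimate follows [Simpson and Becker, 2023], who build on [Mishchenko, 2023]. A noise-free form of our bound on $\|g_{k+1}\|$ appears in Lemma 3 of [Simpson and Becker, 2026].

# 2 Preliminaries

Norms are Euclidean or spectral. "Null" and "density" refer to Lebesgue measure.

**Assumption 1: Lipschitz Hessian**

The function $f$ is $C^2$, and for some $M>0$ we have $\|H(x)-H(y)\|\le M\|x-y\|$ for all $x,y$.

This assumption is in force from now on. It gives the usual Taylor bounds, with $g$ and $H$ evaluated at $x$:

$$f(x+r)\le f(x)+\langle g,r\rangle+\tfrac12\langle Hr,r\rangle+\tfrac M6\|r\|^3,\qquad \|g(x+r)-g-Hr\|\le\tfrac M2\|r\|^2. \tag{3}$$

We define the following functions of $x$, and write $A_k=A(x_k)$ and $p_k=p(x_k)$:

$$\lambda=\sqrt{M\|g\|+\delta},\qquad A=(H^2+\lambda^2I)^{1/2},\qquad p=A^{-1}g,\qquad \Phi(x)=x-p(x).$$

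Directly from these definitions,

$$A\succeq\lambda I\succeq\sqrt\delta\,I,\qquad M\|p\|\le M\|g\|/\lambda\le\lambda. \tag{4}$$

The map $A$ is locally Lipschitz because $A^2$ is, by a standard estimate [van Hemmen and Ando, 1980]. Indeed, let $X,Y\succeq\sqrt\delta I$, and let $w$ be a unit eigenvector of $X-Y$ with eigenvalue $\pm\|X-Y\|$. Since $X^2-Y^2=X(X-Y)+(X-Y)Y$,

$$\|X^2-Y^2\|\ge\|X-Y\|\,\langle (X+Y)w,w\rangle\ge2\sqrt\delta\,\|X-Y\|.$$

Hence $p$ and $\Phi$ are locally Lipschitz too.

**Definition 1: Second-Order Stationary Points and Strict Saddles**

A point $z$ with $g(z)=0$ is *second-order stationary* if $H(z)\succeq0$, and is a *strict saddle* otherwise.

# 3 Saddle Avoidance

We first treat trajectories driven by one fixed realization of the noise. The size of the noise may vary with the point, in the following sense.

**Definition 2: Flat Scales**

Borel functions $\sigma_0,\sigma_1,\ldots:\mathbb{R}^n\to[0,\infty)$ are *flat* if at every strict saddle $z$ they vanish and satisfy $|\sigma_k(x)-\sigma_k(y)|=o(\|x-y\|)$ as $x,y\to z$, uniformly in $k$.

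The zero function is an example. So is any product of two non-negative, locally Lipschitz functions that both vanish at the critical points.

**Lemma 1: Trapped Points**

Let $z$ be a strict saddle and let $(\sigma_k)$ be flat. There is a closed ball $B$ centered at $z$ with the following property. Fix any $m\ge0$ and any vectors $\xi_m,\xi_{m+1},\ldots$ of norm at most 1, and run eq. (2) from time $m$ with $\zeta_k=\sigma_k(x_k)\xi_k$. Then the set $W$ of starting points $x_m$ for which $x_k\in B$ for all $k\ge m$ is null.

**Proof**

Step $k$ applies the map $T_k(x)=x-q_k(x)$, where $q_k=A^{-1}(g+\sigma_k\xi_k)$. We have the identity

$$A(x)\big(q_k(x)-q_k(y)\big)=\big(g(x)-g(y)\big)+\big(\sigma_k(x)-\sigma_k(y)\big)\xi_k-\big(A(x)-A(y)\big)q_k(y).$$

Let $x,y\to z$. The first term on the right is $H(z)(x-y)+o(\|x-y\|)$. The second is $o(\|x-y\|)$ by flatness. So is the third, since $A$ is locally Lipschitz and $q_k(y)\to0$. Thus, uniformly in $k$ and $\xi_k$,

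$$T_k(x)-T_k(y)=L(x-y)+o(\|x-y\|),\qquad L=I-A(z)^{-1}H(z). \tag{5}$$

On an eigenvector of $H(z)$ with eigenvalue $\mu$, the matrix $L$ acts as $1-\mu/\sqrt{\mu^2+\delta}$. This number exceeds 1 if $\mu<0$ and lies in $(0,1]$ otherwise. Let $P\ne0$ be the orthogonal projection onto the span of the eigenvectors with $\mu<0$, and let $Q=I-P$. Then for some $\gamma>0$ and all $d$,

$$\|PLd\|\ge(1+2\gamma)\|Pd\|,\qquad\|QLd\|\le\|Qd\|.$$

Choose $B$ so small that the error in eq. (5) is at most $\frac\gamma2\|x-y\|$ on $B$. Put $V(d)=\|Pd\|-\|Qd\|$. For $x,y\in B$ and $d=x-y$,

$$V\big(T_k(x)-T_k(y)\big)\ge(1+2\gamma)\|Pd\|-\|Qd\|-\gamma\big(\|Pd\|+\|Qd\|\big)=(1+\gamma)V(d). \tag{6}$$

Two trajectories that stay in $B$ have bounded difference, so eq. (6) forces $V(x-y)\le0$ for all $x,y\in W$. Fix $v\ne0$ in the range of $P$. Since $V(tv)>0$ for $t\ne0$, each line parallel to $v$ contains at most one point of $W$. The set $W$ is Borel, so it is null by Fubini's theorem. ▲

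We now let the noise be random. Any bound of the form $\|\zeta_k\|\le\epsilon_k\|g_k\|$ makes it vanish at critical points, so a density can only be required elsewhere.

**Assumption 2: Absolute Continuity**

The initial point $x_0$ has a density. When $g_k\ne0$, the conditional law of $\zeta_k$ given $x_0,\ldots,x_k$ has a density. When $g_k=0$, we have $\zeta_k=0$.

**Theorem 1: Saddle Avoidance**

There are Borel functions $t_k:\mathbb{R}^n\to(0,\infty)$, depending only on $f$, $M$ and $\delta$, with the following property. Suppose that Assumption 2 holds, together with one of these conditions:

- **(a) Arbitrary small noise.** $\|\zeta_k\|\le t_k(x_k)$ for all $k$.
- **(b) Rescaled independent noise.** $\zeta_k=\sigma_k(x_k)\xi_k$ for all $k$, where $(\sigma_k)$ is flat, $\|\xi_k\|\le1$, and $x_0,\xi_0,\xi_1,\ldots$ are independent.

Then with probability one, eq. (2) does not converge to a strict saddle.

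**Proof**

Every $x_k$ has a density, by induction. Indeed, let $N$ be null. The event $x_{k+1}\in N$ has probability zero on $\{g_k=0\}$, where $x_{k+1}=x_k$. It also has probability zero on $\{g_k\ne0\}$, where, given the past, $x_{k+1}$ is an invertible affine image of $\zeta_k$.

We may assume that strict saddles exist. Apply Lemma 1 at each of them, taking $\sigma_k=0$ in case (a). By Lindelöf's lemma, the interiors of a sequence $B_0,B_1,\ldots$ of these balls cover all strict saddles. It is therefore enough to show, for all $m\ge j\ge0$, that the event

$$E=\{x_k\in B_j\text{ for all }k\ge m\}$$

has probability zero.

*Case (a).* Let $\tau_j(x)=\inf\{i\ge0:\Phi^i(x)\notin B_j\}$ be the noise-free exit time. It is finite almost everywhere by Lemma 1. Since $\Phi$ is continuous and $B_j$ is closed, for each $y$ the set $\{x:\tau_j(x)>\tau_j(y)\}$ is closed, possibly empty. It omits $y$, so its distance $R_j(y)$ from $y$ lies in $(0,\infty]$. Define

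$$t_k(x)=\tfrac12\lambda(x)\min\big\{1,R_0(\Phi(x)),\ldots,R_k(\Phi(x))\big\}.$$

This is Borel, because $R_j$ is continuous on each of the countably many Borel level sets of $\tau_j$. For $k\ge j$ we have $\|x_{k+1}-\Phi(x_k)\|\le\|\zeta_k\|/\lambda_k<R_j(\Phi(x_k))$. So on $E$,

$$\tau_j(x_{k+1})\le\tau_j(\Phi(x_k))=\tau_j(x_k)-1\qquad\text{for all }k\ge m.$$

A non-negative integer cannot decrease forever, so $\tau_j(x_m)=\infty$ on $E$. This has probability zero, since $x_m$ has a density.

*Case (b).* For each fixed value of $(\xi_k)_{k\ge m}$, Lemma 1 shows that $E$ confines $x_m$ to a null set. Since $x_m$ has a density and is independent of $(\xi_k)_{k\ge m}$, Fubini's theorem gives $\mathbb{P}(E)=0$. ▲

# 4 Convergence

It remains to show that the gradient vanishes. This part is deterministic.

**Assumption 3: Bounded Below**

The infimum $f_*=\inf f$ is finite.

**Theorem 2: Global Convergence**

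Suppose that Assumption 3 holds and that, for all $k$,

$$\|\zeta_k\|\le\tfrac38\lambda_k\|p_k\|. \tag{7}$$

Then $f(x_k)$ is non-increasing and converges, $x_{k+1}-x_k\to0$, and $g_k\to0$.

**Proof**

Let $r_k=x_{k+1}-x_k$, so that $g_k=-A_kr_k-\zeta_k$. By eqs. (4) and (7), $\|r_k+p_k\|\le\frac38\|p_k\|$. Hence $\frac58\|p_k\|\le\|r_k\|\le\frac{11}8\|p_k\|$, and so

$$\|\zeta_k\|\le\tfrac35\lambda_k\|r_k\|,\qquad M\|r_k\|\le\tfrac{11}8\lambda_k. \tag{8}$$

Cauchy–Schwarz gives $\sqrt{\mu^2+\lambda^2}\ge\frac12\mu+\frac{\sqrt3}2\lambda$ for all real $\mu$, so $A_k-\frac12H_k\succeq\frac{\sqrt3}2\lambda_kI$. Substituting for $g_k$ in eq. (3) and using eq. (8),

$$f(x_{k+1})-f(x_k)\le\Big(-\tfrac{\sqrt3}2+\tfrac35+\tfrac{11}{48}\Big)\lambda_k\|r_k\|^2\le-\tfrac{\sqrt\delta}{30}\|r_k\|^2.$$

Thus $f(x_k)$ is non-increasing and converges, and $r_k\to0$.

For a unit vector $v$, adding the first bound of eq. (3) at $r=v$ and $r=-v$ gives $2f_*\le2f(x_k)+\langle H_kv,v\rangle+M/3$. So $H_k\succeq-\kappa I$ with $\kappa=2(f(x_0)-f_*)+M/3$. Since $0\le\sqrt{\mu^2+\lambda^2}-\mu\le|\mu|-\mu+\lambda$, it follows that $\|A_k-H_k\|\le2\kappa+\lambda_k$. Equations (3) and (8) now give

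$$\|g_{k+1}\|\le\|(H_k-A_k)r_k-\zeta_k\|+\tfrac M2\|r_k\|^2\le(2\kappa+3\lambda_k)\|r_k\|\le C\|r_k\|\,(1+\|g_k\|),$$

with $C$ independent of $k$. Eventually $C\|r_k\|\le\frac12$, so $\|g_k\|$ is bounded. The same inequality then gives $g_k\to0$. ▲

The two halves combine to give the main result.

**Theorem 3: Second-Order Convergence**

Suppose that Assumptions 1–3 and eq. (7) hold, together with condition (a) or (b) of Theorem 1. Then with probability one:

1. $f(x_k)$ converges monotonically and $g_k\to0$.
2. The limit of $x_k$, whenever it exists, is a second-order stationary point.
3. The limit exists if some cluster point of $x_k$ is an isolated critical point. In particular, it exists if $f$ has bounded sub-level sets and isolated critical points.

**Proof**

Part 1 is Theorem 2. It shows that every cluster point is critical, so part 2 follows from Theorem 1.

Part 3 is a classical argument [Ostrowski, 1966]. Let $z$ be the cluster point. For all small $\varepsilon>0$, the compact shell $\varepsilon\le\|x-z\|\le2\varepsilon$ contains no critical point. The iterates eventually avoid it because $g_k\to0$, and they eventually cannot jump across it because $x_{k+1}-x_k\to0$. They come within $\varepsilon$ of $z$ infinitely often, so they eventually stay there. ▲

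Case (a) is the original statement. When $g_k\ne0$, the tolerance it calls for is

$$\epsilon_k=\frac{\min\{t_k(x_k),\ \tfrac38\lambda_k\|p_k\|\}}{\|g_k\|}\in\big(0,\tfrac38\big].$$

Case (b) covers the original formula, as we now check.

### Example 1

The tolerance in the proof of Theorem 3 of [Simpson and Becker, 2023] amounts to $\|\zeta_k\|\le s(x_k)$, where

$$s=\rho\,\|p\|\;h(\|p\|,\|g\|),\qquad h(a,b)=\frac{ab}{2b/M+a/6},\qquad\rho=\frac{3\sqrt3-1}6, \tag{9}$$

and $h(0,0)=0$. Here we have corrected the sign of $\rho$. We have also put $M$ in place of their local constant $M_k\le M$, which depends on $x_{k+1}$. This only enlarges the tolerance.

By eq. (4), $s\le\frac\rho2M\|p\|^2\le\frac38\lambda\|p\|$, so eq. (7) holds. On the positive quadrant the partial derivatives of $h$ are bounded by $M/2$ and $6$. So $s$ is a product of two locally Lipschitz functions that vanish at critical points, and it is flat. Theorem 3 therefore applies to $\zeta_k=c_ks(x_k)\xi_k$ for any constants $c_k\in(0,1]$, however small. The $\xi_k$ may have any densities on the unit ball, provided they are independent of each other and of $x_0$.

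# 5 Discussion

Apart from linear algebra, the proof uses only Taylor's formula, Fubini's theorem and Lindelöf's lemma. It does without two hypotheses of [Simpson and Becker, 2023]: that $f\in C^3$, and that $p_k\to0$ implies $g_k\to0$. It also never differentiates $\lambda$. This matters because $\|g\|$, and hence $\lambda$, is not differentiable at a strict saddle.

Section 3 extends to any positive, locally Lipschitz regularization and any constant step-size $\eta\in(0,1]$. The eigenvalues of $L$ become $1-\eta\mu/\sqrt{\mu^2+\lambda(z)^2}$, and the argument is otherwise the same.

Like the original, the result is asymptotic and gives no escape time. For a sequence that does not converge, we claim only that its cluster points are critical. The tolerance in case (a) depends on the noise-free dynamics, so case (b) is the form to implement. Appendix B shows that no continuous function of the iterate alone could serve as the tolerance in case (a).

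# Appendices

These two examples explain the wording of Theorem 3. They are not used in its proof.

## Appendix A

*The iterates need not converge.* Let $f(x)=x/(1+x^2)$ on $\mathbb{R}$. Each of its derivatives is bounded, it attains its minimum at $-1$, and $f'<0$ on $(1,\infty)$. If $x_0>1$ and $|\zeta_k|<|g_k|$, every step moves to the right, so the iterates cannot converge to a critical point. Under eq. (7), Theorem 2 gives $g_k\to0$, and hence $x_k\to\infty$.

## Appendix B

*A continuous tolerance does not suffice for arbitrary state-dependent noise.* Let $f$ be smooth and compactly supported on $\mathbb{R}^2$, with

$$f(u,v)=\tfrac12u^2+\tfrac16u^3-\tfrac12v^2$$

on the open unit disc $D$. The origin is a strict saddle. Let $s$ be any continuous function that is positive away from critical points. Equation (9) is one choice. So is its version with the local constant $M_k$, which equals 1 for all steps within $D$. We claim that there are a random start and noise satisfying Assumption 2 and $\|\zeta_k\|<s(x_k)$ for which $x_k\to0$ surely.

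**Proof**

Put $c=1-(4+2M+\delta)^{-1/2}$ and $\Gamma=(0,1)\times\{0\}$. Call $y$ *reachable* from $x$ if

$$\|y\|<c\|x\|\qquad\text{and}\qquad\|A(x)(\Phi(x)-y)\|<s(x).$$

This is an open condition on $(x,y)$. So the set $U$ of points of $D$ from which some point of $\Gamma$ is reachable is open. It contains $\Gamma$, because for $0<u<1$,

$$\Phi(u,0)=(\theta u,0),\qquad\theta=1-\frac{1+u/2}{\sqrt{(1+u)^2+M(u+u^2/2)+\delta}}\in(0,c).$$

Hence, for each $x\in U$, the points of $U$ reachable from $x$ form a non-empty bounded open set.

Draw $x_0$ uniformly from $U$. Given the past, draw $x_{k+1}$ uniformly from the points of $U$ reachable from $x_k$. This is eq. (2) with $\zeta_k=A_k(\Phi(x_k)-x_{k+1})$, which has a conditional density and norm less than $s(x_k)$. Finally, $\|x_k\|\le c^k\to0$. ▲
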